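# *Geodesic-DP*: Near-Minimax Private Release of Density-Aware Conformal Distances via Geodesic Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conformal-DP mechanism of He, Tang, Rahimian and Joshi builds a Riemannian metric from sensitive data by solving a Helmholtz–Poisson equation whose source is a kernel density estimate. We ask how accurately all geodesic distances of this metric can be released. For datasets with a bounded density estimate, we determine the minimax error up to logarithmic factors on every closed manifold, as a function of the dimension $d$, sample size $N$, privacy budget $\varepsilon$ and bandwidth $h$. For $d\ge3$ and $N\varepsilon h^d\ge1$, it is $h^{5/2-d}/(N\varepsilon)$. For small bandwidths, it is $(N\varepsilon)^{-\min\{1,\,5/(2d),\,2/(d-1)\}}$. The corresponding minimax errors for the conformal factor are $h^{2-d}/(N\varepsilon)$ and $(N\varepsilon)^{-2/d}$. Thus, from dimension three on, the distances can be released polynomially more accurately than the metric that defines them. Our mechanism is purely private and outputs a conformal metric. The lower bounds also hold under approximate privacy.

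## I. Introduction

Distances used in data analysis are often learned from the data. A common construction rescales a background metric by a function of the sample density, so that shortest paths reflect where the observations lie [1], [2]. When the records are sensitive, the learned geometry is sensitive too.

Differential privacy (DP) [3] has been extended to statistics on a manifold with a public metric [4]–[6]. He et al. [7] let the metric depend on the data. Their first stage sanitizes a density estimate and converts it into a conformal factor. Their second stage releases a Fréchet mean under the resulting distances.

The existing analysis controls this geometry through the uniform error of the conformal factor. The argument of [7, Theorem V.2] gives error $C_K/(N\varepsilon)$ up to logarithms, where the kernel overlap $C_K$ is at least of order $h^{-d}$. A distance, however, is an integral along a curve, and errors in the factor may cancel along it. The difficulty is that the curve is private, and it moves when the metric is perturbed.

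This leads to our question: *what is the smallest error with which all conformal distances can be released, and is it smaller than the error that must be made on the conformal factor?* We answer both parts.

- We give an $\varepsilon$-DP mechanism, *Geodesic-DP*, that repeatedly measures the data along the geodesics of its current estimate (Theorem V.1). For $d\ge3$ and $N\varepsilon h^d\ge1$, it improves on the bound above by a factor $h^{5/2}$.
- We prove a matching lower bound on every closed manifold, including for $(\varepsilon,\delta)$-DP (Theorem V.2). At small bandwidths, the optimal exponent changes form at $d=5$.
- We also determine the minimax error for the conformal factor. For $d\ge3$, no analysis that passes through a uniform bound on the factor can reach the optimal error for distances.

Section II gives the background and the problem. Sections III and IV construct the mechanism. Section V states the guarantees, and Section VI summarizes the algorithm. Proofs are in the Appendix.

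## II. Related Work and Background

**Estimation of Conformal Distances.** Taupin [1] and Taupin and Chazal [2] estimate conformal distances without privacy. An unknown factor is handled in [1, Lemma 3.6] through its uniform error. Our target is the metric of the dataset itself, so all of the error is due to privacy. We know of no earlier minimax result for this problem.

**Private Shortest Paths.** Sealfon [8] introduced private release of graph distances. For $n$ vertices, recent upper bounds are $\widetilde O(n^{1/2}/\varepsilon)$ under pure DP and $\widetilde O(n^{1/3}/\varepsilon)$ under approximate DP [9]. Lower bounds come from discrepancy [10], as in range counting [11]. In that model, neighbors differ by an arbitrary unit $\ell_1$ change of the weights. Here a record changes the metric everywhere, through an elliptic equation.

**Private Linear Queries.** Fitzsimons [12] and Zou [13] obtain square-root error for bounded queries under pure DP. We need error proportional to the $L^2$ norm of a query, which is much smaller for a thin tube. PREM [14] gives a related relative-error guarantee, with polylogarithmic additive error under approximate DP. Lemma III.1 supplies the pure-DP statement we need.

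**Borrowed Ideas.** Lemma III.1 combines the exponential mechanism [15], a sparsity prior as in [16], and peeling of a residual as in [14]. Alternating private measurement with refitting follows [17]. The lower bound uses fingerprinting [18] in its score-attack form [19], and a second-moment count in the spirit of the trace bound [20]. That integration along lines gains half a derivative is classical in tomography [21].

**The Conformal Metric.** Let $(\mathcal M,g)$ be a smooth, closed, connected manifold of dimension $d\ge2$. It has distance $\rho_g$, volume measure $\mu$, total volume $V$ and uniform distribution $\bar\mu=\mu/V$. Fix $\upsilon>0$ and a smooth profile $K\ge0$ on $[0,\infty)$, supported in $[0,1]$, with $\int_{\mathbb R^d}K(|v|^2)\,dv=1$.

Let $\mathsf K$ be the integral operator with kernel $h^{-d}K(\rho_g(x,y)^2/h^2)$. Normal coordinates show that $\mathsf K1\to1$ in $C^\infty$ as $h\to0$. A dataset $D\in\mathcal M^N$ has empirical measure $P_D$ and density estimate $f_D=\mathsf KP_D$. For a function $f$, define
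$$(-\Delta_g+\upsilon)\sigma_f=f,\qquad \phi_f=e^{2\sigma_f},\qquad g_f=\phi_f\,g. \tag{1}$$
Write $\rho_f$ and $L_f$ for distance and length under $g_f$. A subscript $D$ stands for $f_D$.

In [7], the constant $\max f$ is subtracted from the source term. This rescales the whole metric by one constant. It changes neither geodesics, nor Fréchet means, nor a Laplace law calibrated to the exact sensitivity. We omit it, and all our rates refer to the normalization (1).

**Privacy and Risk.** Datasets are adjacent if they differ in one record. A mechanism is $(\varepsilon,\delta)$-DP if its output laws on adjacent datasets satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$. It is $\varepsilon$-DP if $\delta=0$.

Fix $U>1/V$, and call $D$ *admissible* if $f_D\le U$. We require privacy on all datasets and accuracy on admissible ones:
$$\mathfrak R_{\rm dist}=\inf\ \sup_{D\text{ admissible}}\mathbb E\|\hat\rho-\rho_D\|_\infty,\qquad \mathfrak R_{\rm fac}=\inf\ \sup_{D\text{ admissible}}\mathbb E\|\hat\phi-\phi_D\|_\infty .$$
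The infima run over $(\varepsilon,\delta)$-DP mechanisms that output continuous functions on $\mathcal M^2$ and $\mathcal M$, respectively.

*Table I. Conventions.*

| Notation | Meaning |
|---|---|
| $m$, $\Lambda$ | $N\varepsilon$ and $\ln N$ |
| $c,C,h_0,N_0$ | Positive constants depending only on $\mathcal M,g,\upsilon,K,U$ |
| $X\lessapprox Y$ | $X\le C\Lambda^CY$ |
| Polynomially many | At most $N^C$ |
| Negligible | At most $Ce^{-c\Lambda^2}$; preserved under multiplication by $N^C$ |

Throughout,
$$N\ge N_0,\qquad 1/N\le\varepsilon\le1,\qquad 0\le\delta\le N^{-2},\qquad(\Lambda^2/N)^{1/d}\le h\le h_0. \tag{2}$$
The lower limit on $h$ loses only a logarithmic factor, because no dataset is admissible when $Nh^d<c$.

**The Rates.** Define
$$r(s)=\min\Big\{\frac{s^{5/2-d}}m,\ \frac{s^{(5-d)/2}}{\sqrt m},\ s^2\Big\},\qquad R=\max_{h\le s\le1}r(s),\qquad R_\phi=\max_{h\le s\le1}\min\Big\{\frac{s^{2-d}}m,\ s^2\Big\}.$$
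Since $r(s)\le s^2$, for $h\le s\le 1$ we have
$$\min\{s^{2-d}/m,\ s^2\}\le r(s)/s\le\sqrt{r(s)}\le\sqrt R. \tag{3}$$
In particular $R_\phi\le\sqrt R$. Both $R$ and $R_\phi$ lie in $[1/m,1]$.

## III. Differentially Private Line-Integral Release

### A. Queries with Small Support

The first lemma answers many queries about a bounded vector, with error proportional to their $L^2$ norms.

**Lemma III.1 (Bounded Vectors).** *Let $\nu$ be a public measure of mass at most one on a finite set. Suppose $\|\beta(D)-\beta(D')\|_{L^1(\nu)}\le1/N$ for adjacent datasets. Given polynomially many public vectors $a_j$, there is an $\varepsilon$-DP mechanism with the following property. If $\|\beta(D)\|_\infty\le1/4$, then, except with negligible probability, it estimates every $\langle a_j,\beta(D)\rangle_\nu$ with error $\lessapprox\|a_j\|_{L^2(\nu)}/\sqrt m$.*

*Proof.* See Appendix A. ∎

An *$(s,n)$-bump* is a smooth function $q$ whose support is covered by $n\ge1$ balls of radius $s$, and which satisfies $|\nabla^bq|\le s^{-b}$ for $0\le b\le d+2$.

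**Lemma III.2 (Bump Queries).** *Let $h\le s\le1$. Given polynomially many public $(s,n)$-bumps $q$, an $\varepsilon$-DP mechanism estimates all $\int q\,dP_D$ with error*
$$\lessapprox\min\big\{\sqrt n/m,\ \sqrt{ns^d/m},\ ns^d\big\}$$
*on admissible datasets, except with negligible probability.*

*Proof.* See Appendix B. ∎

### B. From Bumps to Line Integrals

Fix a finite atlas and a small $r_0>0$ such that every ball of radius $r_0$ lies in a fixed compact part of some chart. Call a pair $x\ne y$ *short* if $\rho_g(x,y)\le1/\Lambda$. For each short pair, fix such a chart around $x$ and put $\ell=|y-x|$ in its coordinates. Define
$$\mathcal C_{xy}=\{\gamma\in C^1[0,1]:\ \gamma(0)=x,\ \gamma(1)=y,\ \|\dot\gamma-(y-x)\|_\infty\le\ell/2\}.$$
This set is convex, and it has diameter at most one in the metric $\mathsf d(\gamma,\tilde\gamma)=\|\dot\gamma-\dot{\tilde\gamma}\|_\infty/\ell$.

A *point functional* is a map $f\mapsto\sigma_f(x)$. A *line functional of order $a\in\{0,1\}$* is a map
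$$\mathcal I(f)=\ell\int_0^1w(t)\,(\partial\sigma_f)(\gamma(t))\,dt,$$
where $\gamma\in\mathcal C_{xy}$, $|w|\le1$, and $\partial$ is a coordinate derivative of order $a$. All these functionals are linear in $f$.

**Proposition III.3 (Functional Release).** *Given polynomially many public point and line functionals, an $\varepsilon$-DP mechanism estimates their values at $f_D$. For admissible $D$, except with negligible probability, the errors are $\lessapprox R_\phi$ for point functionals, $\lessapprox R$ for order zero, and $\lessapprox\sqrt R$ for order one.*

*Proof.* See Appendix C. ∎

Dividing $\varepsilon$ by a fixed power of $\Lambda$ changes only the hidden logarithms in these three statements.

## IV. Differentially Private Conformal Distance Release

### A. Stability of Short Geodesics

Two facts connect line integrals to distances. The geodesic equation is affine in $\nabla\sigma_f$, so functionals of order one can locate a geodesic to within about $\sqrt R$. Length is stationary at a geodesic, so this displacement costs only about $R$.

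Let $\mathcal F=\{f:0\le f\le U,\ \operatorname{Lip}f\le N^2\}$. This set is compact in the uniform norm. It contains every admissible $f_D$, since $\operatorname{Lip}f_D\le Ch^{-d-1}\le N^2$.

**Lemma IV.1 (Short Geodesics).** *Every $f\in\mathcal F$ satisfies $\|\sigma_f\|_{C^1}\le C$. For each short pair there are maps $\mathsf T_f:\mathcal C_{xy}\to\mathcal C_{xy}$, $f\in\mathcal F$, with the following properties.*

*(a) $\mathsf T_f$ is $\frac15$-Lipschitz for $\mathsf d$. Its fixed point $\gamma_f$ is the minimizing $g_f$-geodesic from $x$ to $y$.*

*(b) For $\gamma\in\mathcal C_{xy}$, we have $0\le L_f(\gamma)-\rho_f(x,y)\le C\,\mathsf d(\gamma,\gamma_f)^2$.*

*(c) Each $\gamma\in\mathcal C_{xy}$ determines a set $\mathcal Q(\gamma)$ of at most $CN$ line functionals of order one such that, for all $f,f'\in\mathcal F$,*
$$\mathsf d(\mathsf T_f\gamma,\mathsf T_{f'}\gamma)\le C\max_{\mathcal I\in\mathcal Q(\gamma)}|\mathcal I(f-f')|+C/N.$$

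*Proof.* See Appendix D. ∎

### B. The Geodesic-DP Mechanism

Let $\mathcal N$ be a $1/N$-net of $\mathcal M$ with at most $CN^d$ points. Let $\mathcal F_0\subset\mathcal F$ be a finite $1/N$-net in the uniform norm. Start from $f_0=0$ and put $J=\lceil\log_2N\rceil$. For $j=0,\dots,J$, perform three steps.

1. **Trace.** For every short pair in $\mathcal N$, compute the geodesic $\gamma_j=\gamma_{f_j}$.
2. **Measure.** Apply Proposition III.3, with budget $\varepsilon/(J+1)$, to the point functionals on $\mathcal N$, to all sets $\mathcal Q(\gamma_j)$, and to all functionals
$$f\mapsto\int_0^1e^{\sigma_{f_j}(\gamma_j)}\,|\dot\gamma_j|_g\,\sigma_f(\gamma_j)\,dt. \tag{4}$$
Each functional (4) is a bounded multiple of a line functional of order zero.
3. **Refit.** Choose $f_{j+1}\in\mathcal F_0$ to minimize the largest discrepancy from these answers. Discrepancies of the three types are measured in units of $R_\phi$, $\sqrt R$ and $R$, respectively.

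The output is the metric $g_{\hat f}$, where $\hat f=f_{J+1}$.

## V. Theoretical Guarantees of Privacy and Utility

### A. Privacy and Utility Analysis

**Theorem V.1 (Upper Bounds).** *Under (2), Geodesic-DP is $\varepsilon$-DP. For every admissible $D$,*
$$\mathbb E\|\rho_{\hat f}-\rho_D\|_\infty\lessapprox R,\qquad\mathbb E\|\phi_{\hat f}-\phi_D\|_\infty\lessapprox R_\phi.$$

*Proof.* See Appendix E. ∎

### B. Optimality

**Theorem V.2 (Lower Bounds).** *Under (2), $R\lessapprox\mathfrak R_{\rm dist}$ and $cR_\phi\le\mathfrak R_{\rm fac}$.*

*Proof.* See Appendix F. ∎

Evaluating the maxima that define $R$ and $R_\phi$ gives Table II.

*Table II. Minimax errors up to powers of $\ln N$, with $m=N\varepsilon$.*

| Dimension | Bandwidth | All distances | Conformal factor |
|---|---|---|---|
| $d=2$ | any | $1/m$ | $1/m$ |
| $d\ge3$ | $h\ge m^{-1/d}$ | $h^{5/2-d}/m$ | $h^{2-d}/m$ |
| $3\le d\le5$ | $h\le m^{-1/d}$ | $m^{-5/(2d)}$ | $m^{-2/d}$ |
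| $d\ge6$ | $m^{-1/(d-1)}\le h\le m^{-1/d}$ | $h^{(5-d)/2}m^{-1/2}$ | $m^{-2/d}$ |
| $d\ge6$ | $h\le m^{-1/(d-1)}$ | $m^{-2/(d-1)}$ | $m^{-2/d}$ |

*Remark.* Take $d=3$, $\varepsilon=1$ and the bandwidth $h\asymp N^{-1/7}$ chosen in [7]. Up to logarithms, the argument of [7] gives error $N^{-4/7}$. The best possible error for the factor is $N^{-6/7}$. The best possible error for all distances is $N^{-13/14}$.

*Remark.* Neither theorem restricts the sign of the curvature or confines the data to a small ball. Long minimizing geodesics need not be unique.

## VI. Algorithm Design

*Table III. One round of Geodesic-DP.*

| Basis | Operation | Privacy cost |
|---|---|---|
| Lemma IV.1 | Trace short geodesics of the current metric | None |
| Proposition III.3 | Split the functionals into bumps at dyadic scales | None |
| Lemma III.2 | At each scale, use Laplace noise, Lemma III.1 or the answer zero | $\varepsilon/(J+1)$ in total |
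| Post-processing | Refit a bounded source term | None |

**Complexity.** There are $O(\ln N)$ rounds, each with polynomially many queries for fixed $d$. We do not prove a polynomial running time. Lemma III.1 samples from a high-dimensional distribution, and the refitting step is stated as an exhaustive search.

## VII. Conclusion

We have determined, up to logarithms, the cost of privately releasing the geometry used by Conformal-DP. In dimensions three and higher, its distances admit smaller error than its conformal factor, and one mechanism is near-optimal for both. The exact logarithmic factors, the dependence on $U$ and $\upsilon$, and an efficient implementation remain open.

## References

[1] J. Taupin, "Estimation of conformal metrics," arXiv:2602.16466, 2026.

[2] J. Taupin and F. Chazal, "Fermat distance-to-measure: a robust Fermat-like metric," arXiv:2504.02381, 2025.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

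[4] M. Reimherr, K. Bharath, and C. Soto, "Differential privacy over Riemannian manifolds," *NeurIPS*, 2021.

[5] X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu, "Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms," arXiv:2604.20761, 2026.

[6] Y. Jiang, X. Chang, and Q. Hu, "Differentially private inference framework for Riemannian manifold data," arXiv:2605.14762, 2026.

[7] P. He, L. Tang, M. A. Rahimian, and J. Joshi, "Conformal-DP: A density-aware mechanism for differential privacy over Riemannian manifolds via conformal transformation," arXiv:2504.20941, 2025.

[8] A. Sealfon, "Shortest paths and distances with differential privacy," *PODS*, 2016.

[9] A. Tofighi Mohammadi and J. B. Ebrahimi, "Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow," arXiv:2612.43221, 2026.

[10] G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang, "The discrepancy of shortest paths," arXiv:2401.15781, 2024.

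[11] S. Muthukrishnan and A. Nikolov, "Optimal private halfspace counting via discrepancy," *STOC*, 2012.

[12] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," arXiv:2607.20418, 2026.

[13] Z. Zou, "Pure differentially private query release via Laplace input smoothing," arXiv:2611.04721, 2026.

[14] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva, "PREM: Privately answering statistical queries with relative error," arXiv:2502.14809, 2025.

[15] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[16] A. Dalalyan and A. Tsybakov, "Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity," *Machine Learning*, 2008.

[17] A. Gupta, A. Roth, and J. Ullman, "Iterative constructions and private data release," *TCC*, 2012.

[18] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

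[19] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," arXiv:2303.07152, 2023.

[20] B. Chazelle and A. Lvov, "A trace bound for the hereditary discrepancy," *Discrete Comput. Geom.*, 2001.

[21] F. Natterer, *The Mathematics of Computerized Tomography*. Wiley, 1986.

[22] M. E. Taylor, *Partial Differential Equations II*, ch. 7. Springer, 1996.

[23] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, ch. 6. Springer, 1983.

## Appendix

### A. Proof for Lemma III.1

Norms and inner products are those of $L^2(\nu)$. Normalize the queries $a_1,\dots,a_k$ to have norm one. Put $J=\lceil\log_2N\rceil$, $M=m/(2J)$, $\eta=M^{-1/2}$ and $t=\Lambda^2$. For $\lambda\in\mathbb R^k$, let $u_\lambda=\sum_j\lambda_ja_j$. On the lattice $\eta\mathbb Z^k$, define the weight $\pi(\lambda)=(4k)^{-|\lambda|_1/\eta}$. Then
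$$\pi(0)=1,\qquad\sum_\lambda\pi(\lambda)=\Big(1+\frac2{4k-1}\Big)^k\le2.$$

Set $\beta_0=\beta(D)$. For $i=0,\dots,J-1$, draw $\lambda$ with probability proportional to $\pi(\lambda)e^{-M\mathcal L_i(\lambda)}$, where
$$\mathcal L_i(\lambda)=\tfrac12\|u_\lambda\|^2-\langle\beta_i,\tanh u_\lambda\rangle.$$
Then set $u_i=u_\lambda$ and $\beta_{i+1}=\beta_i\tanh^2u_i$. Answer query $j$ by $\langle a_j,\sum_iu_i\rangle$.

**Step 1: Privacy.** Given the earlier draws, $\beta_i$ is $\beta(D)$ times a fixed function with values in $[0,1]$. So $\mathcal L_i(\lambda)$ has sensitivity at most $1/N$, and each draw is $(2M/N)$-DP. The total cost is $\varepsilon$.

**Step 2: Each draw is nearly stationary.** We have
$$\partial_j\mathcal L_i=\langle a_j,\ u_\lambda-\beta_i+\beta_i\tanh^2u_\lambda\rangle,\qquad\partial_j^2\mathcal L_i\le2.$$
If $\pm\partial_j\mathcal L_i(\lambda)\ge t\eta$, shifting $\lambda_j$ by $\mp\eta$ lowers $M\mathcal L_i$ by at least $t-1$. It therefore multiplies the probability by at least $e^{t-1}/(4k)$. The shift is injective, so $\mathbb P(|\partial_j\mathcal L_i|\ge t\eta)\le8ke^{1-t}$.

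Also $\mathcal L_i(0)=0$, so $\mathbb P(\mathcal L_i\ge t/M)\le2e^{-t}$. Outside a negligible event, for all $i$ and $j$,
$$|\langle a_j,u_i-\beta_i+\beta_{i+1}\rangle|\le t\eta,\qquad\tfrac12\|u_i\|^2\le\|\beta_i\|\|u_i\|+t/M. \tag{5}$$

**Step 3: The residual shrinks.** The second inequality in (5) gives $\|u_i\|^2\le4\|\beta_i\|^2+4t/M$. Since $|\beta_{i+1}|\le|u_i|/4$,
$$\|\beta_{i+1}\|^2\le\tfrac14\|\beta_i\|^2+t/(4M).$$
Hence $\|\beta_J\|^2\le N^{-2}+t/M$. Summing the first inequality in (5) over $i$ bounds every error by $Jt\eta+\|\beta_J\|\lessapprox m^{-1/2}$. ∎

### B. Proof for Lemma III.2

We attain each of the three bounds separately. The choice among them is public.

**Step 1: The answer zero.** For admissible $D$ and $s\ge h$,
$$P_D(B_s(z))\le2\int_{B_{2s}(z)}f_D\,d\mu\le Cs^d. \tag{6}$$
So the answer zero has error at most $Cns^d$.

**Step 2: A local expansion.** Take a maximal $cs$-separated set of points $z$. Choose smooth functions $\chi_z$ supported in $B_{2cs}(z)$, with $\sum_z\chi_z^2=1$ and $|\nabla^b\chi_z|\le C_bs^{-b}$. Their supports have bounded overlap.

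In normal coordinates at $z$, expand $\chi_zq$ in a real Fourier series on a cube of side $4cs$:
$$\chi_zq=\sum_{\xi\in\mathbb Z^d}c_{z\xi}e_{z\xi},\qquad|e_{z\xi}|\le1.$$
Parseval's identity and the derivative bounds give $\sum_\xi(1+|\xi|)^{2d+4}c_{z\xi}^2\le C$. At most $Cn$ points $z$ contribute.

Put $\omega_\xi=(1+|\xi|)^{-d-1}$, $\psi_{z\xi}=\omega_\xi\chi_ze_{z\xi}$ and $a_{z\xi}=c_{z\xi}/\omega_\xi$. Then
$$q=\sum a_{z\xi}\psi_{z\xi},\qquad\sum a_{z\xi}^2\le Cn,\qquad\sup_x\sum|\psi_{z\xi}(x)|\le C.$$
By Cauchy–Schwarz, discarding the terms with $|\xi|>N$ changes $q$ by at most $CN^{-3}$. This is below all three claimed bounds. The remaining finite vector $b_{z\xi}=\int\psi_{z\xi}\,dP_D$ does not depend on $q$, and its $\ell_1$-sensitivity is at most $C/N$.

**Step 3: Two ways to release $b$.** First, add independent Laplace noise of scale $C/m$ to $b$. By Bernstein's inequality, the error in $a\cdot b$ is at most $C\Lambda^2\sqrt n/m$, except with negligible probability.

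Second, let $\nu_{z\xi}=cs^d\omega_\xi$, which has total mass at most one. By (6), $|b_{z\xi}|\le C\nu_{z\xi}$ on admissible datasets. Lemma III.1 therefore applies to a small constant multiple of $b/\nu$. Since $\|a\|_{L^2(\nu)}^2\le Cns^d$, the error is $\lessapprox\sqrt{ns^d/m}$. ∎

### C. Proof for Proposition III.3

The operator $(-\Delta_g+\upsilon)^{-1}$ is pseudodifferential of order $-2$. We use the standard bounds on its kernel [22]:
$$|\nabla_x^a\nabla_y^bG(x,y)|\le C_{ab}\,\rho_g(x,y)^{2-d-a-b}. \tag{7}$$
When $d=2$ and $a=b=0$, the right side is replaced by $C(1+|\ln\rho_g|)$. Near the diagonal, $G\ge c\rho_g^{2-d}$ and $G$ tends to $+\infty$.

Let $G^h(x,\cdot)=\mathsf KG(x,\cdot)$, so that $\sigma_{\mathsf KP}(x)=\int G^h(x,z)\,dP(z)$ for every finite measure $P$. For $a\le1$ and $b\le d+2$,
$$|\nabla_x^a\nabla_z^bG^h(x,z)|\le C\Lambda\,(h+\rho_g(x,z))^{2-d-a-b}.$$
If $\rho_g(x,z)\le4h$, this follows by placing the $z$-derivatives on the kernel of $\mathsf K$ and integrating (7) over $B_{5h}(x)$. Otherwise, write the integration variable as $\exp_z(hv)$ in a smooth local orthonormal frame and differentiate using (7).

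Smooth cutoffs in $\rho_g(x,z)$ now give $G^h=\sum_sG_s$, summed over the $O(\Lambda)$ dyadic scales $s\in[h,1]$. Each $G_s$ vanishes for $\rho_g>Cs$ and satisfies $|\nabla_x^a\nabla_z^bG_s|\le C\Lambda s^{2-d-a-b}$.

A curve in $\mathcal C_{xy}$ moves in the direction $y-x$ with speed at least $\ell/2$. It therefore spends time $O(s/\ell)$ in any ball of radius $Cs$. Consequently each functional has the form $\mathcal I(\mathsf KP)=\sum_s\int q_s\,dP$, where
$$q_s=\begin{cases}C\Lambda s^{2-d}\times\text{an }(s,C)\text{-bump}&\text{for a point functional},\\ C\Lambda s^{3-d-a}\times\text{an }(s,C/s)\text{-bump}&\text{for a line functional of order }a.\end{cases} \tag{8}$$

Split the budget equally among the scales and the three types, and apply Lemma III.2. The errors at scale $s$ are $\lessapprox\min\{s^{2-d}/m,s^2\}$ and $\lessapprox s^{-a}r(s)$, respectively. Sum over $s$ and use (3). ∎

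### D. Proof for Lemma IV.1

**Step 1: Regularity.** Integrating (7) gives $\|\sigma_f\|_{C^1}\le C\|f\|_\infty$. For nearby points $x,x'$ in a chart, splitting the integral at distance $2|x-x'|$ from $x$ gives
$$|\partial\sigma_f(x)-\partial\sigma_f(x')|\le C|x-x'|\ln(1/|x-x'|).$$
The Schauder estimate [23] gives $\|\sigma_f\|_{C^{2,1/2}}\le C\|f\|_{C^{0,1/2}}\le CN^2$. Comparing a second derivative with a difference quotient of step $N^{-4}$ yields $\|\sigma_f\|_{C^2}\le C\Lambda$.

The Christoffel form of $g_f$ is
$$\Gamma_f(v,v)=\Gamma_g(v,v)+2\,d\sigma_f(v)\,v-|v|_g^2\,\nabla\sigma_f. \tag{9}$$
Its coefficients are thus bounded by $C$ and are $C\Lambda$-Lipschitz.

**Step 2: Part (a).** Define $\zeta=\mathsf T_f\gamma$ by $\zeta(0)=x$ and
$$\dot\zeta(t)=y-x+\int_0^1(\mathbf 1_{u>t}-u)\,\Gamma_f(\gamma(u))\big(\dot\gamma(u),\dot\gamma(u)\big)\,du. \tag{10}$$
Then $\zeta(1)=y$ and $\ddot\zeta=-\Gamma_f(\gamma)(\dot\gamma,\dot\gamma)$. The integral is at most $C\ell^2\le\ell/2$, so $\zeta\in\mathcal C_{xy}$. The Lipschitz constant of $\mathsf T_f$ is at most $C(\Lambda\ell^2+\ell)$. This is at most $1/5$, because $\ell\le C/\Lambda$.

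A minimizing $g_f$-geodesic from $x$ to $y$, parametrized with constant speed, stays in the chart and has $|\dot\gamma|\le C\ell$. Hence $|\ddot\gamma|\le C\ell^2$. It therefore lies in $\mathcal C_{xy}$ and is the unique fixed point.

**Step 3: Part (b).** Consider the Lagrangian $e^{\sigma_f(z)}|v|_{g(z)}$ for $\ell/2\le|v|\le3\ell/2$. Its second derivatives in $(v,v)$, $(z,v)$ and $(z,z)$ are bounded by $C/\ell$, $C$ and $C\Lambda\ell$, respectively. The first variation vanishes at $\gamma_f$. Taylor's theorem on the segment from $\gamma_f$ to $\gamma$ bounds the excess length by $C(\ell+\ell^2+\Lambda\ell^3)\,\mathsf d(\gamma,\gamma_f)^2$.

**Step 4: Part (c).** By (9) and (10), each coordinate of $\ell^{-1}\frac d{dt}(\mathsf T_f\gamma-\mathsf T_{f'}\gamma)(t)$ is a sum of $d$ bounded multiples of line functionals of order one, evaluated at $f-f'$. These functionals depend only on $\gamma$ and $t$. Let $\mathcal Q(\gamma)$ collect them for $t\in\{0,1/N,\dots,1\}$. Rounding $t$ to this grid costs at most $C/N$. ∎

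### E. Proof for Theorem V.1

The queries in each round depend only on earlier outputs. Adaptive composition therefore gives $\varepsilon$-DP. For admissible $D$, both losses are always bounded by $C$. We may thus assume that every call to Proposition III.3 succeeds.

**Step 1: Accuracy of each fit.** Some element of $\mathcal F_0$ is within $1/N$ of $f_D$, and every queried functional is bounded by $C\|f\|_\infty$. By the choice of $f_{j+1}$, the three types of functionals of round $j$, evaluated at $f_{j+1}-f_D$, are $\lessapprox R_\phi$, $\lessapprox\sqrt R$ and $\lessapprox R$. The uniform $C^1$ bound then gives
$$\|\sigma_{f_j}-\sigma_D\|_\infty\lessapprox R_\phi\qquad(j\ge1). \tag{11}$$
This proves the claim about the factor.

**Step 2: The geodesics converge.** Fix a short pair in $\mathcal N$, and put $e_j=\mathsf d(\gamma_{f_j},\gamma_D)\le1$. Insert $\mathsf T_{f_{j+1}}\gamma_j$ and $\mathsf T_{f_D}\gamma_j$ between the fixed points $\gamma_{f_{j+1}}$ and $\gamma_D$. Parts (a) and (c) of Lemma IV.1 give
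$$e_{j+1}\le\tfrac15(e_{j+1}+e_j)+E+\tfrac15e_j,\qquad E\lessapprox\sqrt R.$$
Thus $e_{j+1}\le e_j/2+5E/4$. Since $2^{-J}\le1/N$, we get $e_J,e_{J+1}\lessapprox\sqrt R$.

**Step 3: Short distances.** By Lemma IV.1(b),
$$|L_D(\gamma_J)-\rho_D(x,y)|+|L_{\hat f}(\gamma_J)-\rho_{\hat f}(x,y)|\lessapprox R.$$
By (11) and (3),
$$\big\|e^{\sigma_{\hat f}}-e^{\sigma_D}-e^{\sigma_{f_J}}(\sigma_{\hat f}-\sigma_D)\big\|_\infty\lessapprox R_\phi^2\le R.$$
The integral of $e^{\sigma_{f_J}}(\sigma_{\hat f}-\sigma_D)$ along $\gamma_J$ is the functional (4) of round $J$ at $\hat f-f_D$, which is $\lessapprox R$. Hence $|\rho_{\hat f}(x,y)-\rho_D(x,y)|\lessapprox R$.

**Step 4: All distances.** Take a minimizing geodesic of either metric between any two points. Cut it into $O(\Lambda)$ arcs of $g$-length at most $1/(2\Lambda)$. Move their endpoints to $\mathcal N$, at a cost of $C/N$ each. Step 3 and the triangle inequality show that the distance in the other metric exceeds the length of this geodesic by $\lessapprox R$. Exchanging the two metrics completes the proof. ∎

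### F. Proof for Theorem V.2

We first record a source of admissible datasets.

**Fact.** *Suppose the records are independent, and the average of their densities with respect to $\bar\mu$ is at most $(1+UV)/2$. Then $D$ is admissible except with negligible probability.*

Indeed, $\mathbb Ef_D\le U-c$ when $h_0$ is small. The summands of $f_D(x)$ lie in $[0,C/\Lambda^2]$. Chernoff's bound on an $N^{-3}$-net, together with $\operatorname{Lip}f_D\le N^2$, proves the Fact.

**Step 1: Two-point bounds.** Fix $p\in\mathcal M$ and a small constant $s_0$, and take $h_0\le s_0$. For $h\le s\le s_0$, put $k=\lfloor\min\{1/\varepsilon,cNs^d\}\rfloor\ge1$.

Let $D$ and $D'$ share $N-k$ uniform records. Draw the other records of $D'$ uniformly in $B_s(p)$, and those of $D$ uniformly outside $B_{r_0}(p)$. By the Fact, some outcome makes both datasets admissible. The behavior of $G$ near the diagonal gives
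$$\sigma_{D'}-\sigma_D\ge c\,s^{2-d}k/N\ge c\min\{s^{2-d}/m,\ s^2\}\quad\text{on }B_s(p).$$

By group privacy, the two output laws satisfy the DP inequality with parameters $(1,ek\delta)$. Hence any estimate of a real statistic has, on one of the two datasets, expected error at least a constant times the gap between its two values. Apply this to $\phi_D(p)$ and optimize over $s$. This gives $\mathfrak R_{\rm fac}\ge cR_\phi$.

Now take $s=s_0$, and choose $y$ at a small constant distance from $p$. A minimizing $g_{D'}$-geodesic from $p$ to $y$ stays in $B_{s_0}(p)$, so $\rho_{D'}(p,y)\ge e^{c/m}\rho_D(p,y)$. Thus $\mathfrak R_{\rm dist}\ge c/m$, which settles $d=2$.

**Step 2: Parameters for $d\ge3$.** Put $\kappa=\Lambda^{-A}$, where the constant $A\ge4$ is chosen at the end. Until then, the powers of $\Lambda$ hidden in $\lessapprox$ do not depend on $A$.

Let $s\in[h,1]$ maximize $r$. Since $r(t)=t^2$ for $t\le m^{-1/(d-1)}$, we have $m\ge s^{1-d}$. If $s>\kappa^4$, then $R\le\kappa^{-4d}/m$ and Step 1 suffices. Assume $s\le\kappa^4$, and set
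$$n=\lfloor\min\{m,s^{-d}\}/\Lambda\rfloor,\qquad k=\lfloor n/(1000\varepsilon)\rfloor.$$
Then
$$n\ge\frac{s^{1-d}}{2\Lambda}\ge\Lambda^2,\qquad\frac kN\le\frac nm\le\frac1\Lambda,\qquad\frac{\sqrt n}m\,s^{(5-d)/2}\le R\le2\sqrt\Lambda\,\frac{\sqrt n}m\,s^{(5-d)/2}. \tag{12}$$

Let $\bar f=\mathsf K\bar\mu\in\mathcal F$ and $\bar g=g_{\bar f}$. As $h\to0$, the metric $\bar g$ converges smoothly to a constant multiple of $g$. Its geometry is therefore uniformly controlled. Fix a constant $l$ smaller than a tenth of its injectivity radius. From now on, $L^p$ norms refer to $\bar\mu$.

**Step 3: Nearly orthogonal tubes.** Draw independent unit-speed $\bar g$-geodesics $\gamma_1,\dots,\gamma_n$ of length $l$ from the Liouville measure. Polar coordinates centered at the extended point $\gamma_i(-l)$ give uniformly smooth coordinates $\Xi_i(t,y)$ near $\gamma_i$, with $t\in[0,l]$ and $y\in\mathbb R^{d-1}$. In these coordinates, $\Xi_i(t,0)=\gamma_i(t)$ and each curve $t\mapsto\Xi_i(t,y)$ is a unit-speed geodesic.

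Fix a nonzero smooth $\zeta\ge0$ compactly supported in $(0,l)\times\{|y|<1\}$. Define
$$\psi_i(\Xi_i(t,y))=\zeta(t,y/s),\qquad\tau_i=\mathsf K\psi_i/\|\mathsf K\psi_i\|_2.$$
The function $\mathsf K\psi_i$ is bounded and supported in the $Cs$-neighborhood $T_i$ of $\gamma_i$. Its integral is comparable to $s^{d-1}$. Hence $\|\mathsf K\psi_i\|_2\asymp s^{(d-1)/2}$ and $0\le\tau_i\le Cs^{(1-d)/2}\mathbf 1_{T_i}$.

We claim that
$$\mathbb P(x,x'\in T_i)\le Cs^{d-1}\min\{1,s/\rho_g(x,x')\}^{d-1}. \tag{13}$$
On this event, there is a time interval of length $s$ during which $\gamma_i$ is within $O(s)$ of $x$ and one of $\pm\dot\gamma_i$ points to $x'$ up to an angle $O(s/\rho_g(x,x'))$. Such unit vectors have Liouville measure at most $Cs^d\min\{1,s/\rho_g(x,x')\}^{d-1}$. Invariance under the geodesic flow and Fubini's theorem give (13).

Let $H$ be the Gram matrix of the $\tau_i$. For $i\ne j$, independence and (13) give
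$$\mathbb EH_{ij}^2\le Cs^{2-2d}\iint\mathbb P(x,x'\in T_1)^2\,d\mu\,d\mu\le Cs^d.$$
The last step uses $2d-2>d$. Hence $\mathbb E\|H-I\|_F^2\le Cn/\Lambda$.

Chernoff's bound, applied to slightly enlarged tubes on an $s$-net, shows that with probability at least $3/4$ no point lies in more than $C(ns^{d-1}+\Lambda)$ tubes. By Markov's inequality and (12), we can fix the tubes so that $H$ has at least $n/2$ eigenvalues above $1/2$, and $\sum_i\tau_i^2\le Cn\Lambda^2$ everywhere.

Orthonormalize on those eigenvectors, and discard at most one dimension to make the means zero. This gives $\Phi=W\tau:\mathcal M\to\mathbb R^{n'}$, with $n/3\le n'\le n$, such that
$$\|W\|_{\rm op}\le\sqrt2,\qquad\int\Phi\,d\bar\mu=0,\qquad\int\Phi\Phi^{\mathsf T}d\bar\mu=I,\qquad\sup|\Phi|^2\le Cn\Lambda^2. \tag{14}$$
The map $\Phi$ is $N^C$-Lipschitz.

**Step 4: The hard distribution.** Let $\theta\sim N(0,\kappa^2n^{-1}I_{n'})$. By (14), Gaussian tails and a net argument, outside a negligible event,
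$$|\theta|\le2\kappa,\qquad\|\theta\cdot\Phi\|_\infty\le\kappa\Lambda^3<1/4. \tag{15}$$
Multiply the Gaussian density by $\min\{1,(2-4\|\theta\cdot\Phi\|_\infty)_+\}$ and normalize. The resulting prior $\pi$ is Lipschitz, compactly supported and at most twice the Gaussian density. Where (15) holds, $|\nabla\pi|\le2n\pi/\kappa$. The integral of $|\nabla\pi|$ over the remaining set is negligible.

Draw $\theta\sim\pi$, and put $p_\theta=1+\theta\cdot\Phi\in[\frac12,\frac32]$. Given $\theta$, draw independent records $x_1,\dots,x_k\sim p_\theta\bar\mu$ and $x_{k+1},\dots,x_N\sim\bar\mu$. By (12) and the Fact, $D$ is admissible except with negligible probability.

**Step 5: Distances are nearly linear on this distribution.** Let $\mathcal I$ be a fixed point functional or line functional of order one. By (8), it is represented by $q=\sum_tq_t$, over dyadic $t\in[h,1]$, with
$$\|q_t\|_\infty\lessapprox t^{2-d},\qquad\|q_t\|_2\lessapprox t^{(3-d)/2},\qquad\|q_t\|_1\lessapprox t.$$
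Decompose
$$\mathcal I(f_D-\bar f)=\int q\,d\big(P_D-\mathbb E[P_D\mid\theta]\big)+\sum_tb_t,\qquad b_t=\frac kN\,\theta\cdot\int q_t\Phi\,d\bar\mu.$$
The following estimates hold outside a negligible event.

By Bernstein's inequality, the first term is $\lessapprox(h^{3-d}/N)^{1/2}$. Using $m\le N$ and $Nh^d\ge1$, comparison with each of the three terms in $r(h)$ gives
$$1/N\le h^{3-d}/N\le h^{1/2}r(h)\le\kappa^2R. \tag{16}$$

For the other terms, Bessel's inequality gives $|\int q_t\Phi\,d\bar\mu|\le\|q_t\|_2$. Gaussian tails, (12) and (15) then give
$$|b_t|\lessapprox\kappa\min\Big\{\frac{\sqrt n}m\,t^{(3-d)/2},\ t\Big\}.$$
For $t\le s$, we have $n\le\min\{m,t^{-d}\}$, so this minimum is at most $r(t)/t$. For $t>s$, it is at most $r(s)/s$, by (12) and $d\ge3$. With (3) and (16), we conclude that
$$|\mathcal I(f_D-\bar f)|\lessapprox\kappa\sqrt R. \tag{17}$$

Put $u=\sigma_D-\sigma_{\bar f}$. Apply (17) simultaneously to the points of $\mathcal N$ and to the sets $\mathcal Q(\gamma_{\bar f})$ for all short pairs in $\mathcal N$. Then $\|u\|_\infty\lessapprox\kappa\sqrt R$. By parts (a) and (c) of Lemma IV.1,
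$$\mathsf d(\gamma_{\bar f},\gamma_D)\le\tfrac54\,\mathsf d(\mathsf T_{\bar f}\gamma_{\bar f},\mathsf T_{f_D}\gamma_{\bar f})\lessapprox\kappa\sqrt R.$$
Part (b) and the expansion $e^u=1+u+O(u^2)$ now yield
$$\Big|\rho_D(x,y)-\rho_{\bar f}(x,y)-\int_{\gamma_{\bar f}}u\,ds_{\bar g}\Big|\lessapprox\kappa^2R. \tag{18}$$
All three terms are $C$-Lipschitz in $(x,y)$. By (16), the bound therefore extends to all pairs with $\rho_g(x,y)\le1/(2\Lambda)$.

**Step 6: Released distances reveal tube counts.** Consider any $(\varepsilon,\delta)$-DP mechanism with worst-case expected error $\alpha$ on admissible datasets. Put $\Omega=\|\hat\rho-\rho_D\|_\infty+\kappa^2R$.

Cut the geodesic $\Xi_i([0,t],y)$ into $\lceil C\Lambda\rceil$ equal arcs, and sum $\hat\rho-\rho_{\bar f}$ over their pairs of endpoints. By (18), this estimates
$$Y_i(t,y)=\int_0^tu(\Xi_i(t',y))\,dt'$$
with error $\lessapprox\Omega$, uniformly in $i$, $t$ and $y$.

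Let $w_i(t,y)$ be $(-\Delta_g+\upsilon)\psi_i$ times the density of $\mu$ in the coordinates $\Xi_i$. It is supported where $|y|\le s$, and it vanishes near $t=0$ and $t=l$. Derivatives in $t$ cost no power of $s$, so $|\partial_tw_i|\le Cs^{-2}$. Symmetry of $\mathsf K$, equation (1) and integration by parts give
$$\int\mathsf K\psi_i\,d(P_D-\bar\mu)=\int u\,(-\Delta_g+\upsilon)\psi_i\,d\mu=-\iint Y_i\,\partial_tw_i\,dt\,dy.$$
We can thus estimate the left side with error $\lessapprox s^{d-3}\Omega$. After normalizing and applying $W$, we estimate $\int\Phi\,dP_D$ with Euclidean error $\lessapprox\sqrt n\,s^{(d-5)/2}\,\Omega$.

Subtract the contribution of $x_{k+1},\dots,x_N$, multiply by $N/k$, and project onto the ball of radius $\sup|\Phi|$. The result is an estimate $\hat\theta$ of $\bar\Phi=k^{-1}\sum_{j\le k}\Phi(x_j)$. It is $(\varepsilon,\delta)$-DP with respect to the first $k$ records. By (12), and because the projection bounds the error on the negligible event,
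$$\mathcal E:=\mathbb E|\hat\theta-\bar\Phi|\le\Lambda^{C_*}(\alpha/R+\kappa^2), \tag{19}$$
where $C_*$ does not depend on $A$.

**Step 7: Fingerprinting.** Define
$$Z_j=\big\langle\hat\theta-\theta,\ \Phi(x_j)/p_\theta(x_j)\big\rangle,\qquad S=\sum_{j\le k}\mathbb EZ_j.$$
The score $\Phi/p_\theta=\nabla_\theta\ln p_\theta$ has mean zero. Also $\mathbb E[\bar\Phi\mid\theta]=\theta$, by (14). Differentiating the likelihood and integrating by parts in $\theta$ give
$$S=\int\operatorname{div}_\theta\mathbb E[\hat\theta\mid\theta]\ \pi\,d\theta=n'-\int\mathbb E[\hat\theta-\bar\Phi\mid\theta]\cdot\nabla\pi\,d\theta\ \ge\ \frac n3-\frac{2n\mathcal E}\kappa-o(1). \tag{20}$$

For an upper bound, define $Z_j'$ like $Z_j$, but compute $\hat\theta$ from the dataset in which $x_j$ is replaced by a fresh draw from $p_\theta\bar\mu$. Given $\theta$, this estimate is independent of $x_j$. The score has second-moment matrix at most $2I$, so
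$$\mathbb EZ_j'=0,\qquad\mathbb E|Z_j'|\le\sqrt2\,\mathbb E|\hat\theta-\theta|\le\sqrt2\,\big(\mathcal E+\sqrt{2n/k}\big).$$
Both $Z_j$ and $Z_j'$ are bounded by $Cn\Lambda^2$. Applying the DP inequality to their positive and negative parts gives $\mathbb EZ_j\le2\varepsilon\,\mathbb E|Z_j'|+C\delta n\Lambda^2$. Since $k\varepsilon\le n/1000$ and $\delta\le N^{-2}$,
$$S\le3k\varepsilon\big(\mathcal E+\sqrt{2n/k}\big)+Ck\delta n\Lambda^2\le n\mathcal E+n/7+o(n). \tag{21}$$

Together, (20) and (21) force $\mathcal E\ge\kappa/20$. Choose $A=\max\{4,C_*+1\}$. For large $N$, (19) then gives $\alpha\ge R\,\Lambda^{-A-C_*}/40$. ∎
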